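\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{Prop}[theo]{Proposition}
\newtheorem{Cor}[theo]{Corollary}
\newtheorem{Lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{Rem}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{The limit laws of least square estimators for linear models\\ with regular stationary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linear regression model with an arbitrary design and strictly stationary errors, assuming only a finite variance and a trivial remote past. Hannan's condition is dropped and long memory is allowed. We prove that, along subsequences, the normalized least square estimator splits into three asymptotically independent terms. The part of the design concentrated in time reproduces the law of the errors. The part spread out both in time and in frequency is always Gaussian. On the part concentrated in frequency, the triviality of the remote past puts no constraint. This describes the possible limit laws, and shows that asymptotic normality for all such errors with a given spectral density is equivalent to two Lindeberg conditions, one in time and one in frequency. As an application, we give designs for which the corrected Student and Fisher tests need neither Hannan's condition nor a bandwidth, and designs for which they break down.
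\end{abstract}

\section{Introduction}

Least squares is the standard way to fit a linear relation. For independent errors, it has been known since Eicker~\cite{eicker63} which designs make the estimator asymptotically normal: no single observation should carry a fixed share of the weight. Data recorded over time are rarely independent, which leads to the model
\[Y=X\beta+\eps,\]
where $(\eps_k)_{k\in\Z}$ is strictly stationary and independent of the $n\times p$ design $X$.

The reference result for this model is the Central Limit Theorem of Hannan~\cite{hannan73}. Besides several conditions on the design, it makes two assumptions on the errors. The first is qualitative: the process is regular, meaning that its remote past is trivial. The second is the summability condition~\eqref{C1} below. Related theorems for weighted sums, under projective or mixing conditions, can be found in~\cite{hannan79,pu97,pu06}. In Hannan's framework, Caron~\cite{caron} proved the consistency of a tapered estimator of the covariance matrix and deduced corrected Student and Fisher tests, later implemented in~\cite{slm}.

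Caron observes~\cite[Remark 2.2]{caron} that summable covariances are enough for the variance of the estimator to converge, so that~\eqref{C1} only serves to identify the limit law. What is this law when~\eqref{C1} fails? Answers are known for special weights, and they point in opposite directions. For the sample mean, normality can fail even for uncorrelated and strongly mixing errors (Herrndorf~\cite{herrndorf}; see also~\cite{dedecker}). Yet Peligrad and Wu~\cite{pw} proved that regularity alone gives normality for sinusoidal weights, at every frequency outside a null set which depends on the process; see~\cite{cc,bjorklund} for extensions. For stationary random regressors, Robinson and Hidalgo~\cite{rh} obtained normality with long memory errors, provided that these form a linear process.

In this paper we answer the question for every design and every regular error process. Theorem~\ref{main} writes the normalized estimator as a sum $L_n+G_n+W_n$ of asymptotically independent terms, through a splitting which depends only on the design and on the spectral density. The term $L_n$ comes from a few dominant dates and has an explicit limit. The term $G_n$ is asymptotically Gaussian. The term $W_n$ comes from a set of frequencies of vanishing measure, and Theorem~\ref{converse} shows that it can have any limit that stationarity and the covariances allow. We deduce a necessary and sufficient condition for asymptotic normality (Corollary~\ref{LF}). We know of no earlier description of the limit laws for general weights under regularity alone.

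The main difficulty is the independence of $W_n$ from the other two terms, because $W_n$ has in general no martingale approximation. We show that the sequence of its shifts can be encoded with very little entropy, and that conditioning on such a code hardly disturbs a martingale. This is a quantitative relative of Pinsker's theorem~\cite{pinsker} on the independence of systems with zero entropy and systems with completely positive entropy. The other tools are classical: martingale approximation as in~\cite{gordin,hannan73}, the splitting lemma of Kadec and Pe{\l}czy\'nski~\cite{kp}, and the extraction of profiles used in concentration-compactness~\cite{tf}.

Section~2 contains the limit theorems. Section~3 deals with the estimation of the covariance matrix, and Section~4 with tests and examples. All proofs are in Section~5.

\section{Limit theorems}

\subsection{Notations and definitions}

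We work conditionally on the design, so $X$ is deterministic. It has full rank, and both its entries and $p$ may depend on $n$. We write $|\cdot|$ for Euclidean norms and for the Lebesgue measure of a set. Unless stated otherwise, integrals are over $[-\pi,\pi]$, seen as a circle, with respect to Lebesgue measure. We put $e_k(\lambda)=e^{\ii k\lambda}$.

Let $T$ be an invertible, bimeasurable, measure preserving map of $(\Omega,\F,\mathbb P)$. Let $\F_0\subseteq T^{-1}\F_0$ be a $\sigma$-algebra, $\F_k=T^{-k}\F_0$, and $P_0=\E(\cdot|\F_0)-\E(\cdot|\F_{-1})$.

\begin{defi}[Regular process]
A centered process $\eps_k=\eps_0\circ T^k$ in $\LL^2(\Omega)$ is regular if, for some such filtration, $\F_{-\infty}=\bigcap_k\F_k$ is trivial and $\eps_0$ is $\F_\infty$-measurable.
\end{defi}

This is the standing assumption of~\cite{caron}. It covers all centered, square integrable processes which are strongly mixing, at any rate, or which are one-sided or two-sided functions of an i.i.d.\ sequence. We shall never assume Hannan's condition
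\begin{equation}
\sum_{k\in\Z}\|P_0(\eps_k)\|_{\LL^2}<\infty.\tag{C1}\label{C1}
\end{equation}

A regular process has a spectral density $f$, so that $\gamma(k)=\E(\eps_0\eps_k)=\int e_kf$. From now on, $f$ is any even, nonnegative, integrable function with $\int f>0$. Let $\mathcal S(f)$ be the class of all centered, strictly stationary processes with spectral density $f$, ergodic or not. Let $\mathcal R(f)$ be the subclass of regular ones.

A \emph{filter} is a function $\varphi$ with values in some $\mathbb C^q$ such that $\varphi(-\lambda)=\overline{\varphi(\lambda)}$ and $\|\varphi\|_f^2=\int|\varphi|^2f<\infty$. The map $\sum a_ke_k\mapsto\sum a_k\eps_k$, with $a_k\in\R^q$, extends to an isometry $\varphi\mapsto\varphi[\eps]$ on the real Hilbert space of filters. For scalar $\varphi$, we denote by $\varphi\star\eps$ the process $(\varphi[\eps]\circ T^k)_{k\in\Z}$. Its spectral density is $|\varphi|^2f$, it is regular if $\eps$ is, and $\psi[\varphi\star\eps]=(\psi\varphi)[\eps]$.

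Fix $q\geq1$ and let $D_n$ be a $q\times p$ matrix. For the least square estimator $\hat\beta$, write
\[S_n=D_n(\hat\beta-\beta)=\sum_{k=1}^na_{n,k}\eps_k=A_n[\eps],\qquad A_n=\sum_{k=1}^na_{n,k}e_k,\]
where the $a_{n,k}$ are the columns of $D_n(X^tX)^{-1}X^t$. The covariance matrix of $S_n$ is $\Sigma_n=\int A_nA_n^*f$. We assume that $(\Sigma_n)$ is bounded. This is only a choice of normalization, since $D_n$ can be rescaled.

Two conditions will play a role:
\begin{gather}
\sup_{k\in\Z}|\E(S_n\eps_k)|=\sup_{k\in\Z}\Big|\int A_ne_{-k}f\Big|\xrightarrow[n\to\infty]{}0,\tag{L1}\label{L1}\\
\text{the functions }|A_n|^2f\text{ are uniformly integrable on }[-\pi,\pi].\tag{L2}\label{L2}
\end{gather}
Condition~\eqref{L1} says that no single date matters, and~\eqref{L2} that no small set of frequencies matters.

\begin{Rem}\label{remL1}
Suppose that $\sum_k|a_{n,k}|^2$ is bounded and $\max_k|a_{n,k}|\to0$, as under Hannan's conditions on the design. Then~\eqref{L1} holds. Indeed, the contribution of $f\one_{f>M}$ is at most $\|A_n\|_f(\int_{f>M}f)^{1/2}$, and $f\one_{f\leq M}$ can be approximated in $\LL^2$ by trigonometric polynomials.
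\end{Rem}

\subsection{Decomposition of the estimator}

We begin with a deterministic statement.

\begin{Prop}\label{split}
Every subsequence of $(A_n)$ has a further subsequence along which $A_n$ is a sum of three filters,
\begin{equation}
A_n=A_n^L+A_n^G+A_n\one_{\Lambda_n},\label{dec}
\end{equation}
with the following properties.
\begin{itemize}
\item[(i)] There is an empty, finite or infinite family of nonzero filters $\varphi_1,\varphi_2,\ldots$ with $\sum_r\|\varphi_r\|_f^2<\infty$, and there are integers $k_{n,r}$ with $|k_{n,r}-k_{n,r'}|\to\infty$ for $r\neq r'$, such that
\[\lim_{m\to\infty}\limsup_{n\to\infty}\Big\|A_n^L-\sum_{r\leq m}e_{k_{n,r}}\varphi_r\Big\|_f=0.\]
\item[(ii)] The sequence $(A_n^G)$ satisfies~\eqref{L1} and~\eqref{L2}, and $\int A_n^G(A_n^G)^*f$ converges to a matrix $\Sigma$.
\item[(iii)] The sets $\Lambda_n$ are symmetric and $|\Lambda_n|\to0$.
\end{itemize}
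\end{Prop}

In Theorems~\ref{main} and~\ref{converse} and in Corollary~\ref{all}, $n$ runs along any sequence on which such a decomposition holds. We then have $S_n=L_n+G_n+W_n$, with
\[L_n=A_n^L[\eps],\qquad G_n=A_n^G[\eps],\qquad W_n=(A_n\one_{\Lambda_n})[\eps].\]
Here is our main result.

\begin{theo}\label{main}
Let $\eps\in\mathcal R(f)$, and let $L=\sum_r\varphi_r[\eps^{(r)}]$, where the $\eps^{(r)}$ are independent copies of $\eps$. Then $L_n$ converges in law to $L$, $G_n$ converges in law to $\N(0,\Sigma)$, and $L_n$, $G_n$, $W_n$ are asymptotically independent. That is, for all $u_1,u_2,u_3$ in $\R^q$,
\[\E\,e^{\ii(u_1\cdot L_n+u_2\cdot G_n+u_3\cdot W_n)}-\E\big(e^{\ii u_1\cdot L}\big)\,e^{-u_2^t\Sigma u_2/2}\,\E\big(e^{\ii u_3\cdot W_n}\big)\xrightarrow[n\to\infty]{}0.\]
\end{theo}

It remains to find the possible limits of $W_n$. Let $\mathcal M$ be the set of all weak limits, along subsequences, of the laws of $(A_n\one_{\Lambda_n})[\zeta^{(n)}]$, where $\zeta^{(n)}$ is any element of $\mathcal S(f)$ and may change with $n$. This set reflects only stationarity and the covariances. The next theorem says that requiring one fixed regular process removes nothing from it.

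\begin{theo}\label{converse}
Let $\mu\in\mathcal M$, $\eps^0\in\mathcal R(f)$ and $\eta>0$. On an extension of the probability space, there is $\eps\in\mathcal R(f)$ such that $\|\eps_0-\eps_0^0\|_{\LL^2}\leq\eta$ and $W_n$ converges in law to $\mu$ along a subsequence.
\end{theo}

\begin{Cor}\label{all}
Assume~\eqref{L1}. As $\eps$ ranges over $\mathcal R(f)$, the limit laws of $S_n$ along subsequences are exactly the convolutions $\N(0,\Sigma)*\mu$, with $\mu\in\mathcal M$.
\end{Cor}

\subsection{The Central Limit Theorem}

Together, the two theorems give a criterion of Lindeberg--Feller type.

\begin{Cor}\label{LF}
Suppose that $\Sigma_n$ converges to a matrix $C$. Then $S_n$ converges in law to $\N(0,C)$ for every $\eps\in\mathcal R(f)$ if and only if~\eqref{L1} and~\eqref{L2} hold.
\end{Cor}

\begin{Rem}
These results locate the role of~\eqref{C1} in Hannan's theorem. It is needed for $W_n$ only, and it can be deleted exactly when~\eqref{L2} holds. When~\eqref{L1} holds and~\eqref{L2} fails, any assumption which makes $W_n$ asymptotically normal does the same for $S_n$. The set $\mathcal M$ always contains the Dirac mass at $0$: multiply a Gaussian process by an independent variable $\Theta_n$ with $\E\Theta_n^2=1$ and $\mathbb P(\Theta_n=0)\to1$. Hence $\Sigma$ cannot be enlarged in Corollary~\ref{all}. We do not have a closed form for $\mathcal M$ in general; it is computed for the sample mean in Section~4.
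\end{Rem}

\section{Estimation of the covariance matrix}

In this section $p$ is fixed. Let $\hat\eps=Y-X\hat\beta$ and $\hat\gamma_k^*=n^{-1}\sum_{j=1}^{n-|k|}\hat\eps_j\hat\eps_{j+|k|}$. The estimator of~\cite{caron} is
\[C_n=\sum_{j,l=1}^nK\Big(\frac{j-l}{h_n}\Big)\hat\gamma^*_{j-l}\,a_{n,j}a_{n,l}^t.\]
We assume that $K(0)=1$ and $K(x)=\int_\R e^{\ii tx}\nu(dt)$ for a finite symmetric signed measure $\nu$. This includes the kernels of~\cite{caron}. It also includes $K\equiv1$, which gives the untapered estimator of Eicker~\cite{eicker67} and Robinson~\cite{robinson}. We use the following condition, in which $s\in[1,\infty]$ and $1/s+1/s'=1$:
\begin{equation}
f\in\LL^s,\text{ and the functions }|A_n|^2\text{ are uniformly integrable and bounded in }\LL^{s'}.\tag{L3}\label{L3}
\end{equation}
It implies~\eqref{L2}. If $f$ is bounded above and away from zero, then~\eqref{L3} with $s=\infty$ is the same as~\eqref{L2}.

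\begin{theo}\label{cov}
Assume~\eqref{L3}. For every $\eps\in\mathcal R(f)$ and every sequence $h_n\to\infty$, we have $\E|C_n-\Sigma_n|\to0$.
\end{theo}

There is no upper bound on $h_n$. Applying Remark~\ref{remL1} and Corollary~\ref{LF} along the subsequences on which $\Sigma_n$ converges, we obtain:

\begin{Cor}\label{student}
Assume in addition that $\max_k|a_{n,k}|\to0$ and that the smallest eigenvalue of $\Sigma_n$ stays away from zero. Then $C_n^{-1/2}S_n$ converges in law to $\N(0,I_q)$.
\end{Cor}

The situation is quite different for smooth weights, such as those of a polynomial trend. Below, $a_{n,k}=0$ for $k\notin\{1,\ldots,n\}$.

\begin{Prop}\label{fail}
Let $q=1$, $\sum_ka_{n,k}^2=1$ and $\sum_{k\in\Z}|a_{n,k+1}-a_{n,k}|=O(n^{-1/2})$. Let $K$ have compact support, $h_n\to\infty$ and $h_n/n\to0$. There is a regular, uncorrelated process with unit variance such that, along a subsequence, $S_n$ converges in law to $\N(0,1)$ while $C_n\to0$ in probability.
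\end{Prop}

\section{Tests and examples}

\subsection{Tests}

To test $H_0:\beta_{j_1}=\cdots=\beta_{j_q}=0$, let $D_n$ select and rescale these coordinates. The corrected Fisher statistic of~\cite{caron} is
\[\Xi_n=(D_n\hat\beta)^tC_n^{-1}(D_n\hat\beta),\]
and for $q=1$ it is the square of the corrected Student statistic. Under $H_0$ and the assumptions of Corollary~\ref{student}, $\Xi_n$ converges in law to $\chi^2_q$. Only the weights of the tested coefficients are constrained, so the model may contain trends or seasonal terms. The next proposition checks the conditions for random regressors.

\begin{Prop}\label{random}
Suppose that the $q$ tested columns come from a stationary process $(x_k)$ in $\R^q$ with an invertible covariance matrix, whose centered coordinates are regular for a common filtration. Suppose that the other columns are deterministic, fixed in number, and include the constant. For the normalization $\sqrt n$, almost surely, $\max_k|a_{n,k}|\to0$, the matrix $\sum_ka_{n,k}a_{n,k}^t$ has an invertible limit, and the functions $|A_n|^2$ are uniformly integrable.
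\end{Prop}

When $f>0$ almost everywhere, the last two properties keep the smallest eigenvalue of $\Sigma_n$ away from zero. Hence, for almost every realization of such a design, the tests have the correct asymptotic level for every regular error process whose spectral density is bounded and almost everywhere positive. The exceptional set of designs does not depend on the errors.

In the setting of Proposition~\ref{fail}, on the contrary, $|\Xi_n|\to\infty$ in probability along a subsequence although $H_0$ is true. For a trend, no bandwidth sequence of the usual kind makes the test valid for all regular errors with summable covariances.

\subsection{Examples}

In the first three examples the errors are uncorrelated, $f=1/(2\pi)$, and $S_n$ has unit variance.

\medskip\noindent$\bullet$ \emph{The sample mean.} Here $A_n=n^{-1/2}\sum_{k\leq n}e_k$. We can take $\Lambda_n=[-n^{-1/2},n^{-1/2}]$, and $\Sigma=0$. Let $\mu$ be a centered law with variance $1$. Cut $\Z$ into blocks of length $n$ with a uniform random origin, and let $U$ be constant on the blocks, with independent values of law $\mu$. Its spectral density is $|A_n|^2f$. Thus $\zeta^{(n)}=(1/A_n)\star U$ belongs to $\mathcal S(f)$, and $A_n[\zeta^{(n)}]=U_0$ has law $\mu$. Letting $\mu$ depend on $n$, we see that $\mathcal M$ consists of all centered laws with variance at most $1$. Even with known variance, Chebyshev's bound on the level of the test cannot be improved.

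\medskip\noindent$\bullet$ \emph{A mixed design.} The second model simulated in~\cite{caron} has columns $1$, $k$ and $\log k+\sin k+x_k$, where $(x_k)$ is a Gaussian $AR(1)$ process with variance $9$. After projecting out the first two columns, the three terms of the last one have limiting mean squares $1/4$, $1/2$ and $9$. The first two concentrate at the frequencies $0$ and $\pm1$, and Proposition~\ref{random} applies to the third. So $\Sigma=12/13$ for this coefficient. Whatever the regular errors, every limit law is $\N(0,12/13)$ convolved with a centered law of variance at most $1/13$.

\medskip\noindent$\bullet$ \emph{A sparse design.} Take a single regressor, with $x_k=1$ if $4^j\leq k<4^{j+1}$ and $2^j$ divides $k$ for some $j\geq0$, and $x_k=0$ otherwise. It satisfies Hannan's conditions on the design, with the same limiting autocorrelations as a centered i.i.d.\ regressor. But $\sum_{k\leq n}x_ke_k$ is a sum of $O(\log n)$ dilated and modulated Dirichlet kernels, so $\int|A_n|=O(n^{-1/4}\log^2n)$. Therefore~\eqref{L2} fails and $\Sigma=0$. The limiting spectral measure of the design does not decide whether~\eqref{C1} can be deleted.

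\medskip\noindent$\bullet$ \emph{A flat design.} The Rudin--Shapiro signs satisfy $|\sum_{k\leq n}x_ke_k|\leq5\sqrt n$, see~\cite{rudin}. For this regressor, with or without an intercept, and the normalization $\sqrt n$, condition~\eqref{L3} holds with $s=1$. Theorem~\ref{cov} and the Gaussian approximation then apply to all regular errors, however long their memory.

\section{Proofs}

We use Cram\'er's theorem that every convolution factor of a Gaussian law is Gaussian. We also use the following case of McLeish's theorem~\cite[Theorem 2.3]{mcleish}. If the terms of a martingale difference array are bounded by constants tending to $0$, and the sum of their squares converges to a constant $v$ in $\LL^1$, then their sum converges in law to $\N(0,v)$. (The case $v=0$ is immediate.) The Fej\'er mean of order $n$ of a function $g$ is denoted by $\sigma_ng$. The letter $C$ stands for constants which do not depend on $n$.

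\subsection{Proposition~\ref{split}}

\begin{proof}
The functions $g_n=|A_n|^2f$ are even and bounded in $\LL^1$. Along a subsequence, $\int g_n\one_{g_n\leq M}$ has a limit $v(M)$ for each integer $M$, and $v(M)$ increases to some finite $v$. Choose $M_n\to\infty$ so slowly that $\int g_n\one_{g_n\leq M_n}\to v$. Then $\int g_n\one_{M<g_n\leq M_n}\to v-v(M)$. Thus $\Lambda_n=\{g_n>M_n\}$ satisfies (iii), and the functions $g_n\one_{\Lambda_n^c}$ are uniformly integrable.

Put $R_n^0=A_n\one_{\Lambda_n^c}$. Given $(R_n^m)_n$, let $\theta_m$ be the supremum of the norms of the weak limits of $e_{-k_n}R_n^m$, over all subsequences and all integers $k_n$. If $\theta_m=0$, we stop. Otherwise, we pass to a subsequence on which $e_{-k_{n,m+1}}R_n^m$ converges weakly to some $\varphi_{m+1}$ with $\|\varphi_{m+1}\|_f\geq\theta_m/2$, and we set
\[R_n^{m+1}=R_n^m-e_{k_{n,m+1}}\varphi_{m+1}.\]
Suppose that $e_{-k_{n,r}}R_n^m\to0$ weakly for all $r\leq m$. Since $\varphi_{m+1}\neq0$, this forces $|k_{n,m+1}-k_{n,r}|\to\infty$. The Riemann--Lebesgue lemma then gives the same weak convergence at rank $m+1$, so it holds at every rank. Moreover,
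\[\|R_n^{m+1}\|_f^2=\|R_n^m\|_f^2-\|\varphi_{m+1}\|_f^2+o(1).\]
Hence $\sum_r\|\varphi_r\|_f^2<\infty$, and $\theta_m\to0$ if the procedure does not stop.

Along a diagonal subsequence, $\limsup_n\sup_k|\int R_n^me_{-k}f|\leq\theta_m\gamma(0)^{1/2}$ for each $m$. Let $m_n$ be the last rank if the procedure stops. Otherwise, let $m_n\to\infty$ so slowly that
\[\sup_k\Big|\int R_n^{m_n}e_{-k}f\Big|\to0\quad\text{and}\quad\sum_{r<r'\leq m_n}\big|\langle e_{k_{n,r}}\varphi_r,e_{k_{n,r'}}\varphi_{r'}\rangle_f\big|\to0.\]
Set $A_n^L=\sum_{r\leq m_n}e_{k_{n,r}}\varphi_r$ and $A_n^G=R_n^{m_n}$. Then (i) holds, and $(A_n^G)$ satisfies~\eqref{L1}. Each finite sum in (i) is dominated by $\sum_{r\leq m}|\varphi_r|$, so the functions $|A_n^L|^2f$ are uniformly integrable. This gives~\eqref{L2} for $A_n^G=R_n^0-A_n^L$. A last extraction provides $\Sigma$.
\end{proof}

\subsection{Three lemmas}

Fix the filtration. A variable, or the stationary process it generates, is called \emph{elementary} if it is a finite sum $\sum_{|l|\leq\ell}d^l\circ T^l$, where each $d^l$ is bounded, $\F_0$-measurable, and satisfies $\E(d^l|\F_{-1})=0$. We write $f_\xi$ for the spectral density of a process $\xi$. It is bounded when $\xi$ is elementary.

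\begin{Lem}\label{approx}
Let $\xi$ be regular, and let $\mathcal W$ be a family of nonnegative functions such that $\{w(1+f_\xi):w\in\mathcal W\}$ is uniformly integrable. For every $\eta>0$, there is an elementary $\xi'$ with $\sup_{w\in\mathcal W}\int wf_{\xi-\xi'}\leq\eta$. In particular, $\xi_0$ is a limit in $\LL^2$ of elementary variables.
\end{Lem}

\begin{proof}
By regularity, $\xi_0=\sum_lP_0(\xi_{-l})\circ T^l$, and this sum is orthogonal. So $\Phi=\sum_lP_0(\xi_{-l})e_l$ is a square integrable function with values in $\LL^2(\Omega)$. Comparing Fourier coefficients gives $2\pi f_\xi=\|\Phi\|_{\LL^2}^2$. The map $\xi\mapsto\Phi$ is linear, so we have to approximate $\Phi$ for the seminorm $(\sup_w\int w\|\Phi\|^2_{\LL^2})^{1/2}$.

Since $\{wf_\xi\}$ is uniformly integrable, we may replace $\Phi$ by the bounded function $\Phi\one_{f_\xi\leq M}$. The Fej\'er means of this function are uniformly bounded and converge to it in measure. They converge for the seminorm because $\mathcal W$ is uniformly integrable. A Fej\'er mean has finitely many coefficients, which are real random variables in the range of $P_0$. Each such variable $d$ is the limit in $\LL^2$ of the bounded variables $P_0(d\one_{|d|\leq M})$. This proves the first claim, and $\mathcal W=\{1\}$ gives the second.
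\end{proof}

The second lemma encodes a process whose spectrum is concentrated. Let
\[\kappa(\delta)=\delta^{1/4}+\log\coth(\delta^{-1/4}/2),\]
which tends to $0$ with $\delta$.

\begin{Lem}\label{code}
Let $(V_j)$ be a real, centered, stationary process with spectral density $g$, and let $\delta>\int\sqrt g$. There are an integer $N$, a random variable $Q$ in $\Z^N$, a positive probability mass function $\chi$ on $\Z^N$, and functions $\tilde V_1,\ldots,\tilde V_N$ of $Q$, such that
\[\sum_{j=1}^N(V_j-\tilde V_j)^2\leq\delta N\qquad\text{and}\qquad\E\log\frac1{\chi(Q)}\leq\kappa(\delta)N.\]
\end{Lem}

\begin{proof}
Let $\Gamma$ be the covariance matrix of $(V_1,\ldots,V_N)$, and let $z_\lambda=N^{-1/2}(e^{\ii j\lambda})_{j\leq N}$, a unit vector. By the Cauchy--Schwarz inequality,
\[\frac1N\operatorname{tr}\Gamma^{1/2}=\frac1{2\pi}\int z_\lambda^*\Gamma^{1/2}z_\lambda\,d\lambda\leq\frac1{2\pi}\int(z_\lambda^*\Gamma z_\lambda)^{1/2}d\lambda=\frac1{\sqrt{2\pi}}\int\sqrt{\sigma_Ng}.\]
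As $\sigma_Ng\to g$ in $\LL^1$, we can fix $N$ with $\operatorname{tr}\Gamma^{1/2}\leq\delta N$. The coordinates $U_1,\ldots,U_N$ of $(V_1,\ldots,V_N)$ in an orthonormal eigenbasis of $\Gamma$ then satisfy $\sum_k\E|U_k|\leq\delta N$.

Let $Q_k$ be $U_k/\sqrt\delta$ rounded towards zero, and let $\tilde V$ be the vector with coordinates $\sqrt\delta\,Q_k$ in that basis. The first bound holds, and $\sum_k\E|Q_k|\leq\sqrt\delta N$. The second follows by taking $\chi(z)=\prod_k\tanh(t/2)e^{-t|z_k|}$ with $t=\delta^{-1/4}$.
\end{proof}

The third lemma bounds the drift created by revealing a code. It is a discrete analogue of the entropy bounds known for enlarged filtrations~\cite{yor}.

\begin{Lem}\label{drift}
Let $(d_i)_{i\in\Z}$ be vector valued martingale differences for $(\F_i)$, with $|d_i|\leq B$. Let $Q$ take values in a countable set carrying a positive probability mass function $\chi$. Put $\G_i=\F_i\vee\sigma(Q)$ and $\rho_i=\E(d_i|\G_{i-1})$. Then
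\[\sum_{i\in\Z}\E|\rho_i|^2\leq2B^2\,\E\log\frac1{\chi(Q)}.\]
\end{Lem}

\begin{proof}
On $\{Q=z\}$, $\rho_i$ coincides with an $\F_{i-1}$-measurable vector $\rho_i^z$ bounded by $B$. For a finite interval $I$, let
\[H_z=B^{-2}\sum_{i\in I}\big(\rho_i^z\cdot d_i-|\rho_i^z|^2/2\big).\]
Hoeffding's lemma gives $\E(e^{t\cdot d_i}|\F_{i-1})\leq e^{B^2|t|^2/2}$ for every bounded $\F_{i-1}$-measurable $t$. Hence $\E e^{H_z}\leq1$, and $\E(\chi(Q)e^{H_Q})\leq\sum_z\chi(z)\E e^{H_z}\leq1$. By Jensen's inequality, $\E H_Q\leq\E\log(1/\chi(Q))$. Since $\E(\rho_i\cdot d_i)=\E|\rho_i|^2$, we have $\E H_Q=(2B^2)^{-1}\sum_{i\in I}\E|\rho_i|^2$. Now let $I$ increase to $\Z$.
\end{proof}

\subsection{Theorem~\ref{main}}

\begin{proof}
Fix $u_1,u_2,u_3$.

\medskip\noindent\emph{Step 1: reduction to elementary variables.}
By (i), it is enough to treat the case where $A_n^L=\sum_{r\leq m}e_{k_{n,r}}\varphi_r$ and $L=\sum_{r\leq m}\varphi_r[\eps^{(r)}]$, for a fixed $m\geq0$. Put $Z_r=\exp(\ii u_1\cdot\varphi_r[\eps])$.

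The process $\xi=(f^{-1/2}\one_{f>0})\star\eps$ is regular, with spectral density at most $1$. We have $u_2\cdot G_n=\psi_n[\xi]$, where
\[\psi_n=(u_2\cdot A_n^G)\sqrt f=\sum_{k\in\Z}b_{n,k}e_k,\qquad b_{n,k}\in\R.\]
By (ii), the functions $|\psi_n|^2$ are uniformly integrable, and $\sup_k|\int\psi_nP\sqrt f\,e_{-k}|\to0$ for each trigonometric polynomial $P$. The functions $P\sqrt f$ approximate $\one_{f>0}$ in $\LL^2$, so $\sup_k|b_{n,k}|\to0$.

Write $V_j=(u_3\cdot W_n)\circ T^j$, leaving out the index $n$, and $v_n=\E(\psi_n[\xi]^2)$. As $v_n\to u_2^t\Sigma u_2$, we must prove that
\begin{equation}
\E\Big(e^{\ii V_0}e^{\ii\psi_n[\xi]}\prod_{r\leq m}Z_r\circ T^{k_{n,r}}\Big)-\E(e^{\ii V_0})\,e^{-v_n/2}\prod_{r\leq m}\E Z_r\longrightarrow0.\label{goal}
\end{equation}
By Lemma~\ref{approx}, replacing $\xi$ by a suitable elementary process in $\psi_n[\xi]$ and in $v_n$ changes this expression by an arbitrarily small amount, uniformly in $n$. Next, we approximate $Z_1,\ldots,Z_m$ in $\LL^2$ by variables with the same means, whose centered real and imaginary parts are elementary. We do so one at a time, choosing each accuracy once the sup norms of the previous approximations are known. The change is again arbitrarily small, uniformly in $n$. It is therefore enough to prove~\eqref{goal} for $\xi$ and $Z_r$ of this form, with $V_0$ unchanged.

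Let $d$ be the vector listing the finitely many martingale differences that appear in them, let $d_i=d\circ T^i$, and let $\ell$ bound their lags.

\medskip\noindent\emph{Step 2: conditioning on a code for $W_n$.}
The spectral density $g_n$ of $(V_j)$ is bounded in $\LL^1$ and vanishes outside $\Lambda_n$. By the Cauchy--Schwarz inequality, $\delta_n=n^{-1}+\int\sqrt{g_n}\to0$. Put $\kappa_n=\kappa(\delta_n)$. Take $N$, $Q$ and $\tilde V_j$ from Lemma~\ref{code}, and $\G_i$ and $\rho_i$ from Lemma~\ref{drift}. They all depend on $n$, and
\begin{equation}
\sum_{i\in\Z}\E|\rho_i|^2\leq C\kappa_nN.\label{small}
\end{equation}

Let $M_n=\kappa_n^{-1/4}$, which tends to infinity. By uniform integrability, $\psi_n\one_{|\psi_n|>M_n}\to0$ in $\LL^2$. We may thus assume that $|\psi_n|\leq M_n$, while keeping $\sup_k|b_{n,k}|\to0$. Since $\xi$ is elementary,
\[\psi_n[\xi]\circ T^j=\sum_{i\in\Z}c_{i-j}\cdot d_i,\]
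where each coordinate of the deterministic sequence $(c_i)$ is either zero or a shift of $(b_{n,i})_i$. In particular,
\begin{equation}
\sup_i|c_i|\to0,\qquad\sum_i|c_i|^2\leq C,\qquad\Big|\sum_ic_ie_i\Big|\leq CM_n\ \text{ a.e.}\label{coef}
\end{equation}

For $j\in\{1,\ldots,N\}$, let $J_r(j)$ be the set of integers within distance $\ell$ of $j+k_{n,r}$, and let
\[\mathcal E_j=(V_j-\tilde V_j)^2+\Big(\sum_ic_{i-j}\cdot\rho_i\Big)^2+\sum_i|c_{i-j}|^2|\rho_i|^2+\sum_{r\leq m}\sum_{i\in J_r(j)}|\rho_i|^2.\]
Sum over $j$. By Plancherel's identity and~\eqref{coef}, the second term contributes at most $CM_n^2\sum_i|\rho_i|^2$. The last two contribute at most $C\sum_i|\rho_i|^2$. With~\eqref{small}, we get
\[\frac1N\sum_{j=1}^N\E\,\mathcal E_j\leq\delta_n+C(1+M_n^2)\kappa_n\longrightarrow0.\]
So there is a deterministic $j=j_n$ with $\E\,\mathcal E_j\to0$. We fix it and write $J_r=J_r(j)$.

By stationarity, we may compose the first integrand of~\eqref{goal} with $T^j$. At a cost $o(1)$, we may then replace $V_j$ by $\tilde V_j$, and $\psi_n[\xi]\circ T^j$ by $\sum_i\Delta_i$, where
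\[\Delta_i=c_{i-j}\cdot(d_i-\rho_i).\]
The $\Delta_i$ are martingale differences for $(\G_i)$, bounded by $C\sup_i|c_i|$. The variable $\tilde V_j$ is $\G_i$-measurable for every $i$.

\medskip\noindent\emph{Step 3: factorization.}
Again at a cost $o(1)$, we discard the $\Delta_i$ with $i$ in one of the $J_r$, and those with $i$ outside a large finite interval containing the $J_r$. It suffices to prove~\eqref{goal} along a subsequence of any given subsequence. After relabelling, we may therefore assume that the remaining indices form intervals $I_0,\ldots,I_m$ arranged as
\[I_0<J_1<I_1<\cdots<J_m<I_m,\]
and that $\sum_{i\in I_r}\E(c_{i-j}\cdot d_i)^2$ has a limit $t_r$ for each $r$. Then $v_n\to t_0+\cdots+t_m$.

The sum $\sum_{i\in I_r}(c_{i-j}\cdot d_i)^2$, minus its mean, is a finite sum of terms $\sum_i\alpha_iU\circ T^i$. Here $U$ is a centered product of two coordinates of $d$, $\sum_i|\alpha_i|\leq C$, and $\sum_i\alpha_i^2\to0$. The process generated by $U$ is regular, so such a term has variance $\int|\sum_i\alpha_ie_i|^2f_U$. This tends to $0$, since $\sum_i\alpha_ie_i$ is uniformly bounded and tends to $0$ in measure. Moreover, $(\sum_{I_r}\Delta_i^2)^{1/2}$ differs from $(\sum_{I_r}(c_{i-j}\cdot d_i)^2)^{1/2}$ by at most $\mathcal E_j^{1/2}$. It follows that $\sum_{I_r}\Delta_i^2\to t_r$ in $\LL^1$.

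McLeish's theorem thus applies to $\sum_{I_r}\Delta_i$. It also applies under the probability with density proportional to $1+\one_{B_n}$, for any events $B_n\in\G_{\min I_r-1}$, because this change preserves all its hypotheses. As the $B_n$ are arbitrary,
\begin{equation}
\E\Big(\exp\Big(\ii\sum_{i\in I_r}\Delta_i\Big)\,\Big|\,\G_{\min I_r-1}\Big)\longrightarrow e^{-t_r/2}\quad\text{in }\LL^1.\label{peel1}
\end{equation}

Next, $Z_r\circ T^{j+k_{n,r}}-\E Z_r$ is a fixed linear combination of the coordinates of the $d_i$, $i\in J_r$. It is $\G_{\max J_r}$-measurable. For $i\in J_r$ we have $\E(d_i|\G_{\min J_r-1})=\E(\rho_i|\G_{\min J_r-1})$, and $|\rho_i|^2\leq\mathcal E_j$. Therefore
\begin{equation}
\E\big(Z_r\circ T^{j+k_{n,r}}\,\big|\,\G_{\min J_r-1}\big)\longrightarrow\E Z_r\quad\text{in }\LL^1.\label{peel2}
\end{equation}

Our integrand is now $e^{\ii\tilde V_j}$ times one bounded factor for each of $I_0,J_1,\ldots,J_m,I_m$. Conditioning from right to left and using~\eqref{peel1} and~\eqref{peel2}, we find that its expectation is
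\[\E(e^{\ii\tilde V_j})\,e^{-(t_0+\cdots+t_m)/2}\prod_{r\leq m}\E Z_r+o(1).\]
Since $\E e^{\ii\tilde V_j}=\E e^{\ii V_0}+o(1)$, this proves~\eqref{goal}.
\end{proof}

\subsection{Theorem~\ref{converse}}

We prove a more general statement. The theorem is the case $\Psi_n=A_n\one_{\Lambda_n}$, taken along a subsequence which defines $\mu$. As in many counterexamples to the Central Limit Theorem, for instance~\cite{herrndorf}, we superpose independent processes acting at different scales. Here they occupy disjoint sets of frequencies, which keeps the spectral density equal to $f$.

\begin{Lem}\label{build}
Let $\Lambda_n$ be symmetric sets with $|\Lambda_n|\to0$. Let $\Psi_n$ be filters vanishing outside $\Lambda_n$, whose dimensions may depend on $n$. Let $\zeta^{(n)}\in\mathcal S(f)$, $\eps^0\in\mathcal R(f)$ and $\eta>0$. There is $\eps\in\mathcal R(f)$ with $\|\eps_0-\eps_0^0\|_{\LL^2}\leq\eta$ such that, along a subsequence, the Prokhorov distance between the laws of $\Psi_n[\eps]$ and $\Psi_n[\zeta^{(n)}]$ tends to $0$.
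\end{Lem}

\begin{proof}
We first approximate a single $\zeta\in\mathcal S(f)$ by regular processes. Mark each integer $i$ independently with probability $t\in(0,1)$, and attach to it an independent copy $\zeta^i$ of the whole process $\zeta$. Let $\tau(j)$ be the largest marked integer not exceeding $j$, and let $\zeta'_j=\zeta^{\tau(j)}_{j-\tau(j)}$. The process $\zeta'$ is a stationary function of an i.i.d.\ sequence, so it is regular. Its finite dimensional laws converge to those of $\zeta$ as $t\to0$.

The covariances of $\zeta'$ are $(1-t)^{|k|}\gamma(k)$. Its spectral density $f_t$ is thus a Poisson integral of $f$: it is positive and tends to $f$ in $\LL^1$. The process $\zeta''=\sqrt{f/f_t}\star\zeta'$ belongs to $\mathcal R(f)$, and
\[\|\zeta_0''-\zeta_0'\|_{\LL^2}^2=\int(\sqrt f-\sqrt{f_t})^2\leq\int|f-f_t|\longrightarrow0.\]
Hence $\Psi[\zeta'']$ converges in law to $\Psi[\zeta]$ when $\Psi$ is a trigonometric polynomial. This extends to every filter by density, because both processes have spectral density $f$.

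Now choose $n_1<n_2<\cdots$ inductively so that
\[|\Lambda_{n_k}|\leq2^{-k},\qquad\int_{\Lambda_{n_k}}f\leq2^{-k-1}\eta^2,\qquad\int_{\Lambda_{n_k}}|\Psi_{n_j}|^2f\leq2^{-k}\ \text{ for }j<k.\]
By the first part, there are $\eps^k\in\mathcal R(f)$ such that the laws of $\Psi_{n_k}[\eps^k]$ and $\Psi_{n_k}[\zeta^{(n_k)}]$ are within distance $1/k$. Realize $\eps^0,\eps^1,\ldots$ independently on the product space, with the product map and the product filtration. The remote past is still trivial. Indeed, $\E(Z|\F_{-i})\to\E Z$ when $Z$ is a finite product of bounded functions of single factors, and such products span a dense subspace of $\LL^2$.

Let $F_k=\bigcup_{l>k}\Lambda_{n_l}$, $O_0=F_0^c$, and $O_k=\Lambda_{n_k}\setminus F_k$ for $k\geq1$. By the Borel--Cantelli lemma, the $O_k$ partition $[-\pi,\pi]$ up to a null set. So
\[\eps=\sum_{k\geq0}\one_{O_k}\star\eps^k\]
is well defined in $\LL^2$ and belongs to $\mathcal R(f)$, and $\|\eps_0-\eps^0_0\|_{\LL^2}^2=2\int_{F_0}f\leq\eta^2$. Finally, $\one_{O_k}\star\eps=\one_{O_k}\star\eps^k$, which gives
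\[\big\|\Psi_{n_k}[\eps]-\Psi_{n_k}[\eps^k]\big\|_{\LL^2}\leq2\|\Psi_{n_k}\one_{F_k}\|_f\leq2^{1-k/2}.\qedhere\]
\end{proof}

\subsection{Corollaries~\ref{all} and~\ref{LF}}

\begin{proof}[Proof of Corollary~\ref{all}]
By (i)--(iii) and the Riemann--Lebesgue lemma, $\int A_ne_{-k_{n,r}-k}f\to\int\varphi_re_{-k}f$ for all $r$ and $k$. Under~\eqref{L1} this would give $\|\varphi_r\|_f=0$, so the family in (i) is empty and $L=0$. The sequence $(W_n)$ is tight, and its limit laws belong to $\mathcal M$. Theorem~\ref{main} gives one inclusion, and Theorems~\ref{main} and~\ref{converse} give the other.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{LF}]
If~\eqref{L1} and~\eqref{L2} hold, apply Theorem~\ref{main} with $A_n^G=A_n$.

Conversely, assume convergence to $\N(0,C)$ for every $\eps\in\mathcal R(f)$, and consider a subsequence on which~\eqref{dec} holds. Suppose that the family in (i) is not empty. Take $\eps=\sqrt{2\pi f}\star\xi$, where the $\xi_k$ are independent random signs. Some coordinate of $\varphi_1[\eps]$ is a nonzero Rademacher series, and its fourth cumulant is negative. By Theorem~\ref{main}, the law of $\varphi_1[\eps]$ is a convolution factor of $\N(0,C)$, which contradicts Cram\'er's theorem.

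Suppose next that $\int_{\Lambda_n}A_nA_n^*f$ has a nonzero limit point $\Sigma'$. Multiply a Gaussian element of $\mathcal S(f)$ by an independent variable uniform on $\{0,\sqrt2\}$. This shows that $\mathcal M$ contains the equal mixture of $\N(0,2\Sigma')$ and the Dirac mass at $0$. By Theorems~\ref{main} and~\ref{converse}, this mixture is a factor of $\N(0,C)$, which is again impossible.

Hence $\|A_n-A_n^G\|_f\to0$. Every subsequence therefore has a further subsequence satisfying~\eqref{L1} and~\eqref{L2}, and both conditions hold for the whole sequence.
\end{proof}

\subsection{Theorem~\ref{cov}}

\begin{proof}
By polarization we may take $q=1$. For $y\in\R^n$, let $I_y=(2\pi n)^{-1}|\sum_{k\leq n}y_ke_k|^2$. Then
\begin{equation}
C_n=\int_\R\nu(dt)\int|A_n(\lambda+t/h_n)|^2I_{\hat\eps}(\lambda)\,d\lambda.\label{repr}
\end{equation}
Let $\mathcal W$ be the family of all translates of all the $|A_n|^2$, and let $\|g\|_*=\sup_{w\in\mathcal W}\int w|g|$. By~\eqref{L3} and H\"older's inequality, $\|f\one_{f>M}\|_*\to0$ as $M\to\infty$. Since $\mathcal W$ is uniformly integrable, so is $\{w(1+f)\}$. The same truncation shows that $\|f(\cdot+\theta)-f\|_*\to0$ as $\theta\to0$, and therefore that $\|\sigma_nf-f\|_*\to0$. If $I_{\hat\eps}$ is replaced by $f$ in~\eqref{repr}, dominated convergence gives $\Sigma_n+o(1)$. It remains to prove that
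\begin{equation}
\sup_{w\in\mathcal W}\E\Big|\int w(I_{\hat\eps}-f)\Big|\longrightarrow0.\label{unif}
\end{equation}
We shall use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}
\E\int w|I_y-I_z|\leq\Big(\E\int wI_{y-z}\Big)^{1/2}\Big(\E\int wI_{y+z}\Big)^{1/2}.\label{CS}
\end{equation}

We first pass from the residuals to the errors. Let $\omega_n(g)=\sup_{|y|=1}\int gI_y$. For $|y|=1$ we have $\int I_y=1/n$ and $I_y\leq1$. So, for all $M\geq0$,
\[\omega_n(f)\leq\frac Mn+\|f\one_{f>M}\|_{\LL^s}\,n^{-1/s'},\qquad\omega_n(w)\leq\frac Mn+\|w\one_{w>M}\|_{\LL^{s'}}\,n^{-1/s}.\]
Thus $\omega_n(f)=O(n^{-1/s'})$ and $\sup_w\omega_n(w)=O(n^{-1/s})$. The first $O$ is an $o$ if $s<\infty$, and the second is an $o$ if $s=\infty$. Let $\Pi$ be the orthogonal projection on the columns of $X$. Expanding in an orthonormal basis gives $\E|\Pi\eps|^2\leq2\pi pn\,\omega_n(f)$, so that
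\[\sup_w\E\int wI_{\Pi\eps}\leq2\pi pn\,\omega_n(f)\sup_w\omega_n(w)\longrightarrow0.\]
By~\eqref{CS}, we may replace $\hat\eps=\eps-\Pi\eps$ by $\eps$ in~\eqref{unif}. As $\E I_\eps=\sigma_nf$, we only need to show that $\int w(I_\eps-\E I_\eps)\to0$ in $\LL^1$, uniformly in $w$.

The family $\mathcal W$ is translation invariant, so $\E\int wI_{\eps-\eps'}\leq\|f_{\eps-\eps'}\|_*$ for every elementary $\eps'$. By Lemma~\ref{approx} and~\eqref{CS}, we may assume that $\eps_k=\sum_ld^l_{k+l}$ is elementary, where $d^l_k=d^l\circ T^k$. Then $\E I_\eps$ is bounded, and by uniform integrability we may replace $w$ by $\min(w,M)$ with $M$ fixed.

Now $\sum_{k\leq n}\eps_ke_k=\sum_le_{-l}\sum_{k\leq n}d_k^le_k+O(1)$. Up to $O(n^{-1/2})$ in $\LL^1$, the integral $\int wI_\eps$ is therefore a finite sum of terms
\[\frac1n\sum_{j,k\leq n}\alpha_{j-k}\,d_j^l\,d_k^{l'},\qquad\text{with }\sum_k|\alpha_k|^2\leq M^2.\]
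The centered diagonal part tends to $0$ by the ergodic theorem. By the orthogonality of martingale differences, used twice, the parts $j>k$ and $j<k$ have $\LL^2$ norm at most $CMn^{-1/2}$. This proves~\eqref{unif}.
\end{proof}

\subsection{Proposition~\ref{fail}}

\begin{proof}
Here $f=1/(2\pi)$. Summation by parts gives $\int_{|\lambda|>x}|A_n|^2\leq C/(nx)$. Write~\eqref{repr} as $C_n=\int w_nI_{\hat\eps}$. The function $w_n$ is a trigonometric polynomial with $O(h_n)$ bounded coefficients, so $|w_n|\leq Ch_n$. From~\eqref{repr}, splitting the integral at $|t|=h_n^{1/2}/4$, we also get
\[\int|w_n|\leq C,\qquad\int_{|\lambda|>h_n^{-1/2}/2}|w_n|\longrightarrow0.\]
The seminorm $|y|_n=(\int|w_n|I_y)^{1/2}$ on $\R^n$ satisfies $|y|_n^2\leq C|y|^2h_n/n$. For uncorrelated errors with unit variance, $\E|\Pi\eps|^2=p$. Hence $|C_n|^{1/2}\leq|\eps|_n+o_{\mathbb P}(1)$.

Let $\Lambda_n=\{|\lambda|\leq h_n^{-1/2}\}$ and $\Lambda_n'=\{|\lambda|\leq(nh_n)^{-1/2}\}$. Let $\xi$ be a standard Gaussian white noise, and let $\Theta_n$ be independent of it, with $\E\Theta_n^2=1$ and $\mathbb P(\Theta_n=0)\to1$. Apply Lemma~\ref{build} with
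\[\Psi_n=\one_{\Lambda_n}(e_1,\ldots,e_n),\qquad\zeta^{(n)}=\one_{\Lambda_n'}\star\xi+\Theta_n\,(1-\one_{\Lambda_n'})\star\xi.\]
We obtain a process $\eps$ and a subsequence. Split $(\eps_1,\ldots,\eps_n)$ as $y+y'$, with $y=\Psi_n[\eps]$.

The Fej\'er mean $\sigma_n(f\one_{\Lambda_n^c})$ is bounded, and it tends to $0$ uniformly on $\{|\lambda|\leq h_n^{-1/2}/2\}$. Hence $\E|y'|_n^2\to0$. Also, $\sum_ka_{n,k}y_k'$ has variance $\int_{\Lambda_n^c}|A_n|^2f\to0$.

Along the subsequence, the Prokhorov distance between the laws of $y$ and of $z=((\one_{\Lambda_n'}\star\xi)_k)_{k\leq n}$ tends to $0$. We have $\E|z|_n^2\leq Ch_n|\Lambda_n'|\to0$, while $\sum_ka_{n,k}z_k$ is centered Gaussian with variance $\int_{\Lambda_n'}|A_n|^2f\to1$. Both functionals of $z$ are Lipschitz uniformly in $n$, so the same limits in law hold for $y$. This concludes the proof.
\end{proof}

\subsection{Proposition~\ref{random}}

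\begin{proof}
Since the model contains the constant, we may center $(x_k)$. We claim that each coordinate $(y_k)$ of this process has the following two properties almost surely:
\begin{itemize}
\item[(a)] $n^{-1/2}\sum_{k\leq n}u_{n,k}y_k\to0$, for any given deterministic unit vectors $u_n\in\R^n$;
\item[(b)] the functions $n^{-1}|\sum_{k\leq n}y_ke_k|^2$ are uniformly integrable.
\end{itemize}
For an elementary $y'$, the ergodic theorem gives $n^{-1}\sum_{k\leq n}(y_k-y_k')^2\to\|y_0-y_0'\|^2_{\LL^2}$ almost surely. By Lemma~\ref{approx}, it is enough to prove (a) and (b) for martingale differences $(d_k)_{k\geq1}$ bounded by $1$. Then (a) follows from Azuma's inequality and the Borel--Cantelli lemma.

For (b), set $d_k=0$ for $k\leq0$ and $H_n=\sum_{k\geq1}(\sum_{i\leq n}d_id_{i-k})^2$. Parseval's identity gives
\[\frac1{2\pi}\int\Big|\sum_{k\leq n}d_ke_k\Big|^4\leq n^2+2H_n.\]
We have $H_m-H_{m-1}\leq m+2d_mU_m$, where
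\[U_m=\sum_{i,l<m}d_id_ld_{i+l-m}=2\sum_{i<m}d_i\sum_{l<i}d_ld_{i+l-m}+\sum_{i<m}d_i^2d_{2i-m}.\]
Since $i+l-m<l$, the inner sum and the outer sum of the first term are both sums of martingale differences. Hence $\|U_m\|_{\LL^2}\leq3m$. The martingale $\sum_md_mU_m/m^2$ is bounded in $\LL^2$, so it converges almost surely. By Kronecker's lemma, $H_n=O(n^2)$. The functions in (b) are thus almost surely bounded in $\LL^2$, and the claim follows.

Let $V$ be the covariance matrix of $x_0$. Let $\tilde x_k$ be the rows of the tested columns after the other columns have been projected out. Then
\[a_{n,k}=\sqrt n\,\Big(\sum_{j\leq n}\tilde x_j\tilde x_j^t\Big)^{-1}\tilde x_k.\]
Applying (a) to an orthonormal basis of the other columns gives $\sum_k|\tilde x_k-x_k|^2=o(n)$. By the ergodic theorem, $n^{-1}\sum_{k\leq n}x_kx_k^t\to V$ and $\max_{k\leq n}|x_k|=o(\sqrt n)$. Therefore $\sum_k|a_{n,k}-n^{-1/2}V^{-1}x_k|^2\to0$ almost surely. Together with (b), this gives the three assertions.
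\end{proof}

\end{document}
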